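\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}[section]

\newcommand{\CC}{\mathcal{C}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\EP}{\mathbb{F}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\cf}[1]{\mathbf{1}\{#1\}}

\title{A short proof of FDR control for constrained $p$-values\\ on composite nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data under true nulls follow an unknown mixture of finitely many known distributions, $p$-values can be defined by maximizing over the mixtures that are compatible with the empirical distribution. Chi (2008) bounded the false discovery rate (FDR) of the resulting procedure using a backward martingale in continuous time. We give a short proof with no filtrations, stopping times or martingales. It rests on one deterministic fact: lowering a rejected observation does not change the number of rejections. The proof needs fewer assumptions, removes one of the two error terms in the bound, and halves the other.
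\end{abstract}

\section{Introduction}\label{sec:intro}

For a composite null, the customary $p$-value is the largest of the $p$-values under the individual null distributions. When many nulls are tested together, this can be wasteful, because the data as a whole rule out many mixtures of those distributions. Chi \cite{chi08,chi10} proposed to maximize only over the mixtures that are not ruled out, and to pass the results to the Benjamini--Hochberg (BH) procedure \cite{bh95}. His main result \cite[Theorem 3.1]{chi08} concerns a sequential version of the construction. It states that, at control parameter $\alpha$,
\begin{equation}\label{eq:chi}
\fdr\le \alpha+2(1+|\CT_n|)\exp(-2n\epsilon_n^2)
+E\left[\frac{\cf{R>0}}{R\vee1}\right].
\end{equation}
Here $n$ is the number of nulls and $R$ the number of rejections, while $\epsilon_n$ is the margin allowed in the constraints and $\CT_n$ is a grid used to define them. Throughout, comparisons with Chi's work refer to the version \cite{chi08}.

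The only proof of \eqref{eq:chi} known to us is Chi's, which follows the martingale method of Storey, Taylor and Siegmund \cite{sts04}. It shows that the constrained maximum has regular paths and is adapted to a backward filtration. It then truncates the rejection threshold, proves that the truncated threshold is a stopping time, applies optional sampling, and removes the truncation. The jump at the threshold is bounded separately and produces the last term of \eqref{eq:chi}.

The purpose of this article is to replace these steps by one elementary observation. Whether a threshold $t$ meets the BH criterion depends only on the empirical distribution function from $t$ onward. Therefore, if all observations but one are held fixed, $R$ takes a single value whenever the remaining one is rejected. Integrating over that observation gives the bound. The only outside result needed is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart90}. As in \cite{chi08}, it serves only to show that the true mixture is rarely ruled out.

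Holding all observations but one fixed is the familiar leave-one-out device for independent $p$-values \cite{by01,fz06,br08}. The results in those papers do not apply directly, since constrained $p$-values are dependent, and lowering one observation can raise the $p$-values of others. Closer to our setting are adaptive BH procedures that estimate the fraction of true nulls from the $p$-values above a cap. Heesen and Janssen \cite{hj14} treat a fixed cap. Gao and Roquain \cite[Theorems 3.1 and 4.3]{gr26} give a leave-one-out bound and also allow the cap to be the rejection threshold itself. Their construction resembles Chi's, but for a known null distribution. Maximizing a $p$-value over a confidence set, and adding the probability that the set fails, goes back to Berger and Boos \cite{bb94}. Our contribution is to show that Chi's procedure has the invariance that the leave-one-out device requires, even for the observation at the threshold.

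Section \ref{sec:test} describes the procedure and states the main result, Theorem \ref{thm:seq}. For completeness, it also covers Chi's asymptotic theorem for constraints that use the entire data, which has a short separate proof. Section \ref{sec:disc} has some remarks. All proofs are in the Appendix.

\subsection{Assumptions and notation}

We use the random mixture model of \cite{chi08}. Let $F_1,\dots,F_L$ be known distributions on $\mathbb{R}^d$ and $G$ an unknown one. Let $a\in(0,1)$ and the probability vector $(\nu_1,\dots,\nu_L)$ be unknown. The pairs $(\eta_i,X_i)$, $i=1,\dots,n$, are iid. With probability $(1-a)\nu_k$, we have $\eta_i=k$ and $X_i\sim F_k$, and the null $H_i$ is true. With probability $a$, we have $\eta_i=*$ and $X_i\sim G$, and $H_i$ is false. If $V$ of the $R$ rejected nulls are true, then $\fdr=E[V/(R\vee1)]$.

The rejection regions form an increasing, right-continuous family of Borel sets $D_t$, indexed by an open interval $\CI$. Their union is $\mathbb{R}^d$, and their intersection has probability $0$ under $G$ and each $F_k$. Thus $s_i=\inf\{t\in\CI:X_i\in D_t\}$ lies in $\CI$ almost surely, and $s_i\le t$ if and only if $X_i\in D_t$. We refer to the $s_i$ as the observations. For $t\in\CI$, put
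\begin{gather*}
\phi_k(t)=F_k(D_t),\qquad \EP_n(t)=\frac1n\sum_{i=1}^n\cf{s_i\le t},\\
h_0(t)=P(H_i\text{ true},\ s_i\le t)=(1-a)\sum_k\nu_k\phi_k(t),\\
Q(t)=P(s_i\le t)=h_0(t)+aG(D_t).
\end{gather*}
These functions are set to $0$ at $\inf\CI$. As in \cite{chi08}, the $\phi_k$ are assumed continuous throughout. The candidates for $h_0$ form the class
\[
\CC=\Bigl\{\sum_k c_k\phi_k:\ c_k\ge0,\ \sum_k c_k\le1\Bigr\}.
\]
The margin $\epsilon_n>0$ and the finite set $\CT_n\subset\CI$ are nonrandom.

\section{Testing based on constrained $p$-values}\label{sec:test}

\subsection{Outline}

A candidate $h\in\CC$ is compared with the data through two kinds of linear constraints \cite[(3.2) and (3.3)]{chi08}:
\begin{align}
h(s_j)&\le\EP_n(s_j)+\epsilon_n, && j=1,\dots,n,\label{eq:c1}\\
h(t_2)-h(t_1)&\le\EP_n(t_2)-\EP_n(t_1)+\epsilon_n, && t_1<t_2\text{ in }\CT_n.\label{eq:c2}
\end{align}
In the \emph{sequential} construction, the constraints in force at $t$ are those with $s_j\ge t$ in \eqref{eq:c1} and those with $t_1\ge t$ in \eqref{eq:c2}. In the \emph{global} construction, all of them are in force at every $t$. In either case, let
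\[
M_n(t)=\sup\{h(t):\ h\in\CC\text{ satisfies the constraints in force at }t\}.
\]
The $p$-value of $H_i$ is $M_n(s_i)$. Given $\alpha\in(0,1)$, call $t\in\CI$ \emph{admissible} if
\[
M_n(t)\le\alpha\EP_n(t).
\]

\begin{procedure}\label{proc}
Reject $H_i$ if and only if some $t\ge s_i$ is admissible.
\end{procedure}

With $\max\emptyset=0$, the number of rejections is
\begin{equation}\label{eq:R}
R=\max\{n\EP_n(t):\ t\text{ is admissible}\}.
\end{equation}
Procedures 3.1 and 3.2 of \cite{chi08} are each written in a discrete and a continuous form. The following routine statement confirms that we are studying the same procedures.

\begin{prop}\label{prop:same}
Let $\tau=\sup\{t\in\CI:M_n(t)\le\alpha(\EP_n(t)\vee n^{-1})\}$, with $\sup\emptyset=\inf\CI$. For either construction, rejection of $H_i$ by Procedure \ref{proc} is equivalent to each of the following: 1) $s_i\le s_j$ for some admissible $s_j$; 2) $s_i\le\tau$.
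\end{prop}

\subsection{Constraints imposed sequentially}

The following deterministic lemma takes the place of the stopping time argument.

\begin{lemma}\label{lem:inv}
Use the sequential construction. Fix $i$ and the values of $s_j$, $j\ne i$. Then $R$ is the same for all values of $s_i$ at which $H_i$ is rejected.
\end{lemma}

\begin{theorem}\label{thm:seq}
Let $n\ge1$ and $\exp(-2n\epsilon_n^2)\le1/2$. With the sequential construction, Procedure \ref{proc} has
\[
\fdr\le\alpha+(1+|\CT_n|)\exp(-2n\epsilon_n^2).
\]
\end{theorem}

This implies \eqref{eq:chi}. Theorem 3.1 of \cite{chi08} assumes in addition that $h_0>0$ on $\CI$ and that $G(D_t)$ is continuous. Neither is needed here, and ties among the observations are allowed. Since the bound does not involve $R$, it gives $\limsup_n\fdr\le\alpha$ whenever its second term tends to $0$, even if the number of rejections stays bounded.

\subsection{Constraints imposed by the entire data}

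The population counterparts of the feasible set, of $M_n$ and of $\tau$ are
\begin{gather*}
\CC_0=\{h\in\CC:\ Q-h\text{ is nondecreasing}\},\qquad m(t)=\sup_{h\in\CC_0}h(t),\\
t_*=\sup\{t\in\CI:\ m(t)\le\alpha Q(t)\}.
\end{gather*}
Note that $h_0\in\CC_0$. Also, $h\le Q$ for $h\in\CC_0$, since both functions tend to $0$ at $\inf\CI$.

\begin{theorem}\label{thm:glb}
Suppose that
\begin{enumerate}
\item[1)] $G(D_t)$ is continuous in $t$;
\item[2)] $\epsilon_n\to0$, $n\epsilon_n^2\to\infty$, and the distance from each $t\in\CI$ to $\CT_n$ tends to $0$;
\item[3)] $t_*\in\CI$, and $m<\alpha Q$ on some nonempty interval $(t_0,t_*)\subset\CI$.
\end{enumerate}
Then, with the global construction, $\tau\to t_*$ in probability and $\fdr\to h_0(t_*)/Q(t_*)\le\alpha$.
\end{theorem}

This is Theorem 3.2 of \cite{chi08} without its assumption of strict monotonicity. Condition 3) is Assumption A there, and $\tau\to t_*$ is the sense in which the procedure is asymptotically equivalent to rejecting when $s_i\le t_*$.

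\section{Discussion}\label{sec:disc}

The last term of \eqref{eq:chi} amounts to counting an observation at the threshold as a false rejection. That observation does need attention, because it contributes a constraint to its own $p$-value. However, this constraint only caps $M_n(t)$ at $\EP_n(t)+\epsilon_n$, which exceeds the critical value $\alpha\EP_n(t)$. It can change a $p$-value but not a decision. This is why the term can be removed.

The proof uses little about the right side of \eqref{eq:c1}. It may be replaced by $u(\EP_n(s_j))$ for any nonrandom function with $u(x)>\alpha x$. The same argument then bounds the FDR by $\alpha$ plus the probability that $h_0$ violates a constraint. On the other hand, like the proof in \cite{chi08}, it needs $\CT_n$ to be chosen in advance. Also, we do not claim a finite-sample bound for the global construction, where observations below $t$ can affect whether $t$ is admissible.

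\section*{Appendix}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the DKW inequality with Massart's constant \cite[Theorem 1]{massart90}. Let $Y_1,\dots,Y_n$ be iid in $(-\infty,\infty]$, with distribution function $K$ and empirical distribution function $K_n$. If $\epsilon>0$ and $\exp(-2n\epsilon^2)\le1/2$, then
\begin{equation}\tag{DKW}\label{eq:dkw}
P\Bigl(\sup_{t\in\mathbb{R}}\,[K(t)-K_n(t)]>\epsilon\Bigr)\le\exp(-2n\epsilon^2),
\end{equation}
and likewise for $K_n-K$. The inequality is usually stated for continuous $K$. The general case follows from the uniform one by writing $Y_j=\inf\{t:K(t)\ge U_j\}$ with $U_j$ uniform on $(0,1)$.

\section{Proofs for Section 2.2}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
We first show that the restriction of $\EP_n$ to $[t,\sup\CI)$ determines whether $t$ is admissible. The observations above $t$ are the jump points of this restriction. So it determines all the constraints in force at $t$, except that it does not tell whether $t$ is itself an observation, in which case $h(t)\le\EP_n(t)+\epsilon_n$ is also imposed. This constraint has no effect on admissibility. Indeed, suppose $h\in\CC$ violates it and satisfies the others. Scale $h$ down until $h(t)=\EP_n(t)+\epsilon_n$. The new function is in $\CC$ and satisfies all the constraints, since they are linear with positive right sides. Its value at $t$ exceeds $\alpha\EP_n(t)$, so $t$ is inadmissible with or without the extra constraint.

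Now suppose $H_i$ is rejected when $s_i=y$, so that the set $S$ of admissible points $t\ge y$ is nonempty. Lowering $s_i$ to any $x<y$ leaves $\EP_n$ unchanged on $[y,\sup\CI)$, and hence leaves $S$ unchanged. By \eqref{eq:R}, $R=\max_{t\in S}n\EP_n(t)$ both before and after the change.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
Let $\Gamma$ be the event that $h_0$ satisfies all of \eqref{eq:c1} and \eqref{eq:c2}. If $\Gamma$ occurs and $H_i$ is rejected, then for an admissible $t\ge s_i$,
\begin{equation}\label{eq:self}
h_0(s_i)\le h_0(t)\le M_n(t)\le\alpha\EP_n(t)\le\alpha R/n.
\end{equation}
Condition on $s_j$, $j\ne i$, which does not affect the law of $(\eta_i,s_i)$. By Lemma \ref{lem:inv}, there is a constant $r\ge1$ such that $R=r$ whenever $H_i$ is rejected. The set $J=\{t\in\CI:h_0(t)\le\alpha r/n\}$ is an initial segment of $\CI$. So by \eqref{eq:self} and the definition of $h_0$,
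\[
E\left[\frac{\cf{\Gamma,\ H_i\text{ true and rejected}}}{R\vee1}\,\middle|\,s_j,\ j\ne i\right]
\le\frac{P(H_i\text{ true},\ s_i\in J)}{r}
=\frac{\sup_{t\in J}h_0(t)}{r}\le\frac{\alpha}{n}.
\]
Taking expectations and summing over $i$ gives $\fdr\le\alpha+P(\Gamma^c)$.

To bound $P(\Gamma^c)$, we apply \eqref{eq:dkw} once for each left endpoint, as in \cite{chi08}. Given $u\in\CT_n\cup\{\inf\CI\}$, let $Y_j=s_j$ if $s_j>u$ and $Y_j=\infty$ otherwise. For $t>u$ in $\CI$, we have $K(t)=Q(t)-Q(u)$ and $K_n(t)=\EP_n(t)-\EP_n(u)$. Hence, outside an event of probability at most $\exp(-2n\epsilon_n^2)$,
\[
h_0(t)-h_0(u)\le Q(t)-Q(u)\le\EP_n(t)-\EP_n(u)+\epsilon_n
\quad\text{for all }t>u\text{ in }\CI.
\]
The choice $u=\inf\CI$ gives \eqref{eq:c1}, and the choices $u\in\CT_n$ give \eqref{eq:c2}. Therefore $P(\Gamma^c)\le(1+|\CT_n|)\exp(-2n\epsilon_n^2)$.
\end{proof}

\section{Proofs for Sections 2.1 and 2.3}

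\begin{proof}[Proof of Proposition \ref{prop:same}]
1) The function $M_n$ is nondecreasing, because each $h\in\CC$ is, and no constraint is added as $t$ grows. So if $t\ge s_i$ is admissible, then so is the largest observation $s_j\le t$, as $\EP_n(s_j)=\EP_n(t)$. The converse is clear.

2) A point $t\ge s_i$ belongs to the set defining $\tau$ exactly when it is admissible. It therefore suffices to show that $\tau$ is admissible when $\tau=s_i$. Points slightly to the left of $\tau$ have the same constraints as $\tau$, and each $h\in\CC$ is continuous, so $M_n(t)\uparrow M_n(\tau)$ as $t\uparrow\tau$. Letting $t\to\tau$ within the set defining $\tau$ gives $M_n(\tau)\le\alpha\EP_n(\tau)$.
\end{proof}

Part 1) also shows that $R$ and $V$ are measurable. Indeed, decreasing the $c_k$ preserves the constraints, so $M_n(s_j)$ is a supremum over rational coefficients, as noted in \cite{chi08}.

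\begin{proof}[Proof of Theorem \ref{thm:glb}]
As in \cite{gw02,chi08}, we trap $\tau$ between points on either side of $t_*$. By 3), $Q(t_*)>0$. Choose $\delta_n=o(\epsilon_n)$ with $\delta_n>0$ and $n\delta_n^2\to\infty$. By \eqref{eq:dkw}, the events $E_n=\{\sup|\EP_n-Q|\le\delta_n\}$ have probability tending to $1$.

Fix $t\in(t_0,t_*)$. We claim that for large $n$, $t$ is admissible on $E_n$, so that $\tau\ge t$. If not, then for infinitely many $n$ there is $h_n\in\CC$ with $h_n(t)>\alpha Q(t)-\delta_n$ and
\[
h_n(t_2)-h_n(t_1)\le Q(t_2)-Q(t_1)+\epsilon_n+2\delta_n
\quad\text{for }t_1<t_2\text{ in }\CT_n.
\]
The coefficients lie in a compact set, so a subsequence converges uniformly to some $h\in\CC$. By 2) and the continuity of $h$ and $Q$, we get $h\in\CC_0$. Then $m(t)\ge h(t)\ge\alpha Q(t)$, contradicting 3).

Next fix $t'\in\CI$ with $t'>t_*$, so that $m>\alpha Q$ on $B=[t',\sup\CI)$. We claim that there is $\kappa>0$ such that, for large $n$, on $E_n$,
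\[
M_n\ge\alpha Q+\kappa\epsilon_n\quad\text{on }B.
\]
Take $n$ so large that $4\delta_n\le\epsilon_n$. On $E_n$, every $h\in\CC_0$ then satisfies all the constraints with $\epsilon_n/2$ to spare, and in particular $M_n\ge m$. There are two cases.
\begin{itemize}
\item If $\sup m>\alpha$, then $m-\alpha Q$ has a positive limit at $\sup\CI$. It is also positive and lower semicontinuous on $B$, so it is bounded away from $0$ there. The claim follows.
\item If $\sup m\le\alpha$, then the coefficients of each $h\in\CC_0$ sum to at most $\alpha<1$. For large $n$, $(1+\epsilon_n/2)h$ is therefore in $\CC$, and it still satisfies the constraints. Hence $M_n\ge(1+\epsilon_n/2)m$, and the claim holds with $\kappa=\alpha Q(t_*)/2$.
\end{itemize}
Since $\delta_n=o(\epsilon_n)$ and $1/n=o(\epsilon_n)$, the claim gives $M_n>\alpha(\EP_n\vee n^{-1})$ on $B$. So $\tau\le t'$ on $E_n$ for large $n$.

Thus $\tau\to t_*$ in probability. By the Glivenko--Cantelli theorem and continuity, $R/n\to Q(t_*)$ and $V/n\to h_0(t_*)$ in probability. Bounded convergence gives $\fdr\to h_0(t_*)/Q(t_*)$. This is at most $\alpha$, because $h_0\le m<\alpha Q$ on $(t_0,t_*)$.
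\end{proof}

\end{document}
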